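# Unmaximized inclusion necessary conditions under regular control variations: a sharp threshold for nonconvex control sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmaximized Inclusion (UI) conditions are known to hold at weak local minimizers of nonconvex, state constrained optimal control problems. We determine how far the minimality hypothesis can be weakened when the data are Lipschitz in the state and control, and the control set is closed and independent of time. Minimality against variations that are small in the norm defined by a concave modulus $\omega$ suffices if the local $\omega$-slope of the optimal control vanishes almost everywhere. Every other measurable control, with two zero components appended, yields a counterexample. For Lipschitz optimal controls, minimality in $W^{s,r}$ suffices exactly when $s<1$. Minimality in $W^{1,r}$, $r<\infty$, suffices if the dynamics and integrand are continuously differentiable, but not for general Lipschitz data. We also show that the partially convexified Euler inclusion can fail for every modulus $\omega$.

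**Mathematics Subject Classification.** 49K15, 49J52.

**Keywords and phrases.** Optimal control, state constraints, nonsmooth analysis, Euler–Lagrange inclusion, local minimizers.

## Introduction

This paper asks how rough the variations of a control must be in order to produce necessary conditions of unmaximized inclusion type. We consider the problem

$$
(P)\quad\left\{\begin{array}{ll}
\text{Minimize } g(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt\\
\text{subject to}\\
\quad\dot x(t)=f(t,x(t),u(t))&\text{a.e.}\\
\quad h(t,x(t))\le0&\text{for all }t\in[0,1]\\
\quad u(t)\in U(t)&\text{a.e.}\\
\quad (x(0),x(1))\in C,
\end{array}\right.
$$

with state in $\mathbb R^n$ and control in $\mathbb R^m$. Put $H(t,x,p,u,\lambda)=p\cdot f(t,x,u)-\lambda L(t,x,u)$.

An admissible process $(\bar x,\bar u)$ *satisfies the UI conditions* if there are $p\in W^{1,1}$, $\xi\in L^1$, $\lambda\ge0$, a nonnegative Radon measure $\mu$ and a bounded Borel function $\gamma$ such that

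$$\mu\{[0,1]\}+\|p\|_\infty+\lambda>0,\tag{0.1}$$

$$(-\dot p(t),\xi(t))\in\operatorname{co}\partial_{x,u}H(t,\bar x(t),q(t),\bar u(t),\lambda)\quad\text{a.e.},\tag{0.2}$$

$$\xi(t)\in\operatorname{co}N_{U(t)}(\bar u(t))\quad\text{a.e.},\tag{0.3}$$

$$(p(0),-q(1))\in\lambda\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1)),\tag{0.4}$$

$$\gamma(t)\in\partial_x^>h(t,\bar x(t))\ \ \mu\text{-a.e.},\qquad\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}.\tag{0.5}$$

Here $q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[0,1]}\gamma\,d\mu$. The distinctive feature is the joint subdifferential in (0.2).

These conditions were introduced by de Pinho and Vinter [11]. De Pinho, Ferreira and Fontes extended them to state constraints, first for convex velocity sets [9] and then, by relaxation, in general [10]. Their theorem applies to weak local minimizers, for which $\bar u$ is compared with every measurable control uniformly close to it.

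Later work strengthened the conclusion. Clarke's stratified theory [5] gives a partially convexified Euler inclusion, together with a Weierstrass condition on a ball whose radius may depend on time. See [6, 13] for control systems with mixed constraints and [1, 2] for state constraints. All these results compare $\bar u$ with discontinuous, rapidly switching controls.

The UI conditions involve no maximization, so one may expect them to hold without such comparisons. This is correct when the control set is fixed and convex and $\bar u$ is continuous: smooth variations then suffice (Proposition 2.4). For nonconvex sets, the closest result we know is that of Clason, Deng, Mehlitz and Prüfert [8]. They obtain stationarity conditions for $H^1$ controls in a linear-quadratic problem with a complementarity constraint, by passing to convex pieces of the feasible set.

We treat an arbitrary fixed closed control set and find an exact threshold (Theorem 2.1). For instance, if the optimal control is $\beta$-Hölder, then minimality in the $\alpha$-Hölder norm guarantees the UI conditions precisely when $\alpha<\beta$. We also give an example in which a process violates the UI conditions, yet every better process differs from it by a control variation of total variation greater than $1/3$. The restriction to fixed control sets cannot be relaxed to Lipschitz dependence on time (Proposition 2.6).

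The positive result is proved without relaxation. We stop $\bar u$ on many short intervals, make excursions along paths in the control set, and then let the control catch up. The device is reminiscent of the change of time of Dubovitskii and Milyutin [12], although here only the control is stopped. The max-type penalty follows [4, 10, 15], and the paths are Euler polygons as in viability theory [7].

The main counterexamples use a planar tree whose Clarke tangent directions cannot be followed continuously along $\bar u$. Bressan [3] earlier exhibited a related incompatibility between Clarke cones and continuous approximations.

## 1. Preliminaries

We write $B$ for the closed unit ball, $d_A$ for the distance to a set $A$, and $|E|$ for the Lebesgue measure of $E\subset[0,1]$. The limiting normal cone and limiting subdifferential are denoted by $N_A$ and $\partial$. For Lipschitz $\varphi$, the Clarke subdifferential $\operatorname{co}\partial\varphi(a)$ has support function $\varphi^\circ(a;\cdot)$. We use the closed graph properties, the mean value theorem and the sum, max and chain rules for these objects [4, 14, 15], and also the following two facts.

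**F1** Let $A$ be closed. If $a\in A$, then $\partial d_A(a)=N_A(a)\cap B$. If $y\notin A$, then every element of $\partial d_A(y)$ is a unit vector in $N_A(e)$ for some point $e\in A$ nearest to $y$ ([14], Ex. 8.53).

**F2** If $z_k\to z$ weakly in $L^1$, the sets $\Gamma(t)$ are closed and convex, and $d_{\Gamma(t)}(z_k(t))\to0$ a.e., then $z(t)\in\Gamma(t)$ a.e. This follows from Mazur's lemma.

A *process* is a pair $(x,u)$ satisfying the differential equation and the control constraint. It is *admissible* if it satisfies the remaining constraints as well. Our hypotheses refer to an admissible process $(\bar x,\bar u)$ with finite cost and to some $\delta>0$.

**H1** The map $[L,f]$ is measurable in $t$. For some $K\in L^1$ and a.e. $t$, it is $K(t)$-Lipschitz in $(x,u)$ on $(\bar x(t)+\delta B)\times(\bar u(t)+\delta B)$.

**H2** $U(t)\equiv U$, a closed set.

**H3** $C$ is closed, and $g$ is Lipschitz near $(\bar x(0),\bar x(1))$.

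**H4** On $\{(t,x):|x-\bar x(t)|\le\delta\}$, the function $h$ is continuous, and is $K_h$-Lipschitz in $x$.

Apart from the constancy of $U$, this is the setting of [10]. In one statement we also use:

**S** On the tube in H1, the map $[L,f]$ and its derivative in $(x,u)$ exist and are continuous in $(t,x,u)$.

The set in (0.5) is

$$\partial_x^>h(t,x)=\operatorname{co}\{\lim\nabla_xh(t_i,x_i):(t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$

This multifunction has closed graph and convex values contained in $K_hB$. Its value is empty where $h<0$.

In [10], inclusion (0.2) is written with the subdifferential in $(x,p,u)$ and a middle component $\dot{\bar x}(t)$. The two forms are equivalent, because $(x,p,u)\mapsto(p-q(t))\cdot f(t,x,u)$ is strictly differentiable at $(\bar x(t),q(t),\bar u(t))$, with gradient $(0,\dot{\bar x}(t),0)$.

Let $X$ be a normed space of functions $[0,1]\to\mathbb R^m$, identified when equal a.e. We call $(\bar x,\bar u)$ an *$X$-local minimizer* if, for some $\bar\delta>0$, it minimizes the cost over admissible processes with $u-\bar u\in X$ and

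$$\|x-\bar x\|_\infty\le\bar\delta,\qquad\|u-\bar u\|_\infty\le\bar\delta,\qquad\|u-\bar u\|_X\le\bar\delta .$$

The choice $X=L^\infty$ gives weak local minimizers, which are $X$-local minimizers for every $X$. If $Y$ embeds continuously in $X$, then every $X$-local minimizer is a $Y$-local minimizer.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. In particular $\omega(s)/s$ is nonincreasing. For an interval $I$, put

$$[w]_{\omega,I}=\operatorname*{ess\,sup}_{(s,t)\in I\times I}\frac{|w(t)-w(s)|}{\omega(|t-s|)}.$$

When this is finite we use the continuous representative of $w$ on $I$. The space $C^{0,\omega}$ has norm $\|w\|_\infty+[w]_{\omega,[0,1]}$. For $\omega(s)=s^\alpha$ it is the Hölder space $C^{0,\alpha}$. The *local $\omega$-slope* of a measurable function $w$ is

$$D_\omega w(t)=\inf_{\rho>0}\,[w]_{\omega,(t-\rho,t+\rho)\cap[0,1]}\in[0,\infty].$$

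It is upper semicontinuous in $t$.

The only optimality theorem we use is the control-free case of the nonsmooth maximum principle ([15], Th. 9.3.1).

**Proposition 1.1.** *Suppose that $(P)$ has no control variable, that $L\equiv0$, and that H1, H3 and H4 hold. If $\bar x$ minimizes the cost among admissible arcs uniformly close to it, then there are $p,\mu,\gamma,\lambda$ satisfying (0.1), (0.4), (0.5) and*

$$-\dot p(t)\in\operatorname{co}\partial_x\,[q(t)\cdot f](t,\bar x(t))\quad\text{a.e.}$$

## 2. Main results

The first theorem shows that the local slope of the optimal control decides whether variations in $C^{0,\omega}$ suffice.

**Theorem 2.1.** *Let $\omega$ be a modulus.*

*(a) Let $(\bar x,\bar u)$ be a $C^{0,\omega}$-local minimizer for $(P)$, and assume H1–H4. If $D_\omega\bar u=0$ a.e., then $(\bar x,\bar u)$ satisfies the UI conditions.*

*(b) Let $\bar u:[0,1]\to\mathbb R^m$ be any measurable function with $D_\omega\bar u>0$ on a set of positive measure. Then $(\bar u,0,0)$ is the control of a $C^{0,\omega}$-local minimizer that violates the UI conditions, for a problem satisfying H1–H4. In this problem $f=0$, $g=0$, $L$ is linear in the control, and the state and endpoint constraints are inactive. If $\bar u$ is continuous, one added component is enough.*

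**Corollary 2.2.** *Consider problems satisfying H1–H4.*

*(a) Every $C^0$-local minimizer with a continuous control satisfies the UI conditions.*

*(b) Let $\alpha,\beta\in(0,1]$. The UI conditions hold at every $C^{0,\alpha}$-local minimizer with control in $C^{0,\beta}$ if and only if $\alpha<\beta$. For $\alpha\ge\beta$ there is a counterexample with $m=2$.*

*Proof.* A continuous $\bar u$ belongs to $C^{0,\sigma}$ for some modulus $\sigma$. Then $D_\omega\bar u\equiv0$ for $\omega=\sqrt\sigma$, which gives (a). Likewise $D_\omega\bar u\equiv0$ if $\bar u\in C^{0,\beta}$ and $\omega(s)=s^\alpha$ with $\alpha<\beta$.

For the converse, let $F\subset[0,1]$ be closed, nowhere dense and of positive measure. The function $d_F^\beta$ is $\beta$-Hölder. Comparing a point outside $F$ with a nearest point of $F$ shows that its local slope for $\omega(s)=s^\beta$ is at least $1$ on $F$. Apply Theorem 2.1(b) and the embedding $C^{0,\alpha}\subset C^{0,\beta}$. $\square$

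On the Sobolev–Slobodeckij scale, the borderline case separates smooth from nonsmooth data.

**Theorem 2.3.** *Consider problems satisfying H1–H4, and $X$-local minimizers whose control is Lipschitz.*

*(a) If $X=W^{s,r}$ with $0<s<1$ and $1\le r\le\infty$, the UI conditions hold.*

*(b) If $X=W^{1,r}$ with $1\le r<\infty$, or $X=BV$, they hold under the additional hypothesis S.*

*(c) If $X=BV$, or $X=W^{s,r}$ with $s\ge1$ and $1\le r\le\infty$, they can fail with $f=0$ and $L$ autonomous, convex and piecewise linear.*

*(d) If $X=W^{1,\infty}$, they can fail with $f=0$ and $L$ autonomous and linear.*

Part (a) follows from Corollary 2.2, since $C^{0,\alpha}$ embeds in $W^{s,r}$ for $s<\alpha<1$.

For continuous controls, all these failures are caused by the nonconvexity of $U$.

**Proposition 2.4.** *Assume H1–H4, with $U$ convex and $\bar u$ continuous. If $(\bar x,\bar u)$ is an $X$-local minimizer for some normed space $X\supset C^\infty([0,1];\mathbb R^m)$, then it satisfies the UI conditions.*

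The last two results limit any strengthening of Theorem 2.1(a). When $f=u$ and there is no control or state constraint, weak local minimizers satisfy the partially convexified Euler inclusion [5]

$$\dot p(t)\in\operatorname{co}\{a:(a,p(t))\in\lambda\,\partial_{x,u}L(t,\bar x(t),\bar u(t))\}\quad\text{a.e.}\tag{2.1}$$

This refinement of (0.2) is lost for every modulus.

**Theorem 2.5.** *For every modulus $\omega$ there is a continuous $L:[0,1]\times\mathbb R^2\to\mathbb R$, which is $2$-Lipschitz in $u$ and has $L(t,0)=0$, such that*

$$\int_0^1L(t,u(t))\,dt\ge\frac14\int_0^1|u(t)|\,dt\quad\text{whenever }\|u\|_{C^{0,\omega}}\le1,\tag{2.2}$$

*while $0\notin\partial_uL(t,0)$ for all $t$. Consequently, for $\dot x=u$ with free endpoints, the zero process is a $C^{0,\omega}$-local minimizer, but no multipliers satisfy (0.1), (0.4) and (2.1).*

**Proposition 2.6.** *There is a problem with $f=0$, $L$ linear, and $U(\cdot)$ compact valued and Lipschitz in the Hausdorff metric, for which the zero process is a $C^0$-local minimizer that violates the UI conditions.*

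## 3. Counterexamples

Throughout this section $g=0$, $h\equiv-1$, $C=\mathbb R^{2n}$, $\bar x\equiv0$, and $f$ does not depend on $x$. Any multipliers therefore have $\mu=0$ and $p(0)=p(1)=0$. If $\lambda=0$, the adjoint inclusion gives $p\equiv0$, contradicting (0.1). So we may always take $\lambda=1$.

**A planar tree.** Put $y_l=2(3/4)^l$. For $l\ge0$ and $j\in\mathbb Z$, call the segment

$$\big[\,(j2^{-l-1},\,y_{l+1}),\ (\lfloor j/2\rfloor2^{-l},\,y_l)\,\big]$$

an *edge of generation $l$*. Let $T$ be the union of all edges and the axis $\mathbb R\times\{0\}$. The edges are locally finite away from the axis, so $T$ is closed. It has three further properties.

**T1** Along an edge of generation $l$, the horizontal displacement is at most $(2/3)^l$ times the vertical one, in absolute value. Indeed $2^{-l-1}/(y_l-y_{l+1})=(2/3)^l$.

**T2** Near a point $P\in T$ off the axis, $T$ consists of the edges through $P$. There are at most three, and any two meet only at $P$. This holds because $j\mapsto\lfloor j/2\rfloor$ is nondecreasing, so edges of one generation do not cross.

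**T3** If $(a,z)\in T$, $s>0$ and $z+s\le y_l$, then $(a',z+s)\in T$ for some $a'$ with $|a'-a|\le(2/3)^ls$. For $z>0$, follow edges upwards and use T1. For $z=0$, approximate $(a,0)$ by vertices and use the closedness of $T$.

**Proof of Theorem 2.1(b).** We have $D_\omega\bar u\le\sum_jD_\omega\bar u_j$. After relabelling, there is thus $c>0$ for which the closed set $S=\{t:D_\omega\bar u_1(t)\ge c\}$ has positive measure. Take $n=1$, $f=0$ and

$$U=\{(u,z_1,z_2)\in\mathbb R^{m+2}:(u_1,z_1)\in T,\ z_2=u_1z_1\},\qquad L=-\mathbf 1_S(t)\,z_1 .$$

The control $(\bar u,0,0)$ is admissible and has cost $0$.

*Step 1: minimality.* Let $(u,z_1,z_2)$ be a control whose variation has $C^{0,\omega}$ norm at most $\bar\delta<c/3$. Then $z_1$ and $z_2$ are continuous, and $z_1\ge0$.

Suppose that $z_1(t_0)>0$. Near $t_0$, the function $u_1=z_2/z_1$ is continuous. On a small interval $I$ around $t_0$, the curve $(u_1,z_1)$ therefore stays in the edges through $P=(u_1,z_1)(t_0)$.

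Let $s,t\in I$. By T2, either the two corresponding points lie on one edge, or the curve passes through $P$ at an intermediate time. In both cases T1 gives

$$|u_1(t)-u_1(s)|\le2\bar\delta\,\omega(|t-s|).$$

Hence $[\bar u_1]_{\omega,I}\le3\bar\delta<c$, and $t_0\notin S$. So $z_1=0$ on $S$, and the cost is $0$.

*Step 2: failure of the UI conditions.* Consider a point of $U$ with $(u_1,z_1)=(a,z)$ and $z<y_l$. By T3, for small $s>0$ we remain in $U$ when we displace $(u_1,z_1,z_2)$ by

$$s(0,1,a)+(a'-a)(1,0,z+s),\qquad|a'-a|\le(2/3)^ls.$$

Every proximal normal $\zeta$ at this point therefore satisfies

$$\zeta_{z_1}+a\,\zeta_{z_2}\le(2/3)^l(1+z)|\zeta|.$$

Taking limits and convex combinations, we obtain

$$\zeta_{z_1}+u_1\zeta_{z_2}\le0\quad\text{for all }\zeta\in\operatorname{co}N_U(u,0,0).$$

But (0.2) gives $\xi_{z_1}=1$ and $\xi_{z_2}=0$ a.e. on $S$. This contradicts (0.3).

The coordinate $z_2$ served only to make $u_1$ continuous in Step 1, so it can be omitted when $\bar u$ is continuous. Step 2 then reads

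$$\zeta_2\le0\quad\text{for all }\zeta\in\operatorname{co}N_T(a,0),\ a\in\mathbb R.\tag{3.1}$$

This completes the proof. $\square$

**Proof of Theorem 2.3(c) and (d).** For (d), use the preceding construction with $\omega(s)=s$ and the scalar function $t\mapsto t$. It gives $U=T$, $L=-u_2$ and the control $(t,0)$.

For (c), take

$$n=1,\qquad f=0,\qquad U=T,\qquad L(x,u)=2|x-u_2|-x,\qquad\bar u(t)=(t,0).$$

Integrands of this kind are used in [9, 11] to distinguish joint from partial subdifferentials.

Let $u$ be a control with $\operatorname{Var}(u-\bar u)\le1/3$. Then $u$ has a representative of bounded variation, which is differentiable a.e. At almost every time at which $u$ lies on a given edge, $\dot u$ is parallel to that edge. By T1 we then have $|\dot u_1|\le|\dot u_2|$, and so $|\dot u-(1,0)|\ge1/\sqrt2$. Since there are countably many edges,

$$|\{u_2>0\}|\le\sqrt2\int_0^1|\dot u-(1,0)|\,dt\le\frac{\sqrt2}3<\frac12 .$$

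The state is a constant $x$, so the cost is at least $2|x|\cdot|\{u_2=0\}|-x\ge0$. Thus $(0,\bar u)$ is a $BV$-local minimizer. It is also a $W^{s,r}$-local minimizer for $s\ge1$, since these spaces embed in $BV$.

Inclusion (0.2) says that $\dot p=2\sigma-1$ and $\xi=(0,2\sigma)$ for some $\sigma(t)\in[-1,1]$. By (0.3) and (3.1), $\sigma\le0$. Hence $\dot p\le-1$, which is incompatible with $p(0)=p(1)=0$. $\square$

The last process does satisfy the classical nonsmooth maximum principle, with $p=0$ and $\lambda=1$. Indeed $0\in\partial_xL(0,\bar u(t))$ and $L(0,\cdot)\ge0$. What fails is the coupling of $\dot p$ with $\xi$.

**Proof of Theorem 2.5.** We identify $\mathbb R^2$ with $\mathbb C$.

*Step 1: construction.* Let $A\in(2,3)$ be the first positive zero of the Bessel function of order zero, so that $\int_0^1e^{-iA\sin2\pi t}dt=0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$, with $|\chi'|\le4$. Choose powers of two $N_0,N_1,\dots$ such that

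$$N_{k+1}\ge256N_k,\qquad16\,\omega(2/N_k)\le e^{-100(k+1)}.$$

For $\rho>0$ put $s(\rho)=-(\log\rho)/100$, and define

$$\theta(t,\rho)=A\sum_{k\ge0}\chi(s(\rho)-k)\sin(2\pi N_kt),$$

$$L(t,u)=\tfrac12|u|-\operatorname{Re}\big(u\,e^{-i\theta(t,|u|)}\big),\qquad L(t,0)=0.$$

At most two terms of the sum contribute at any $\rho$, so $\rho|\partial_\rho\theta|\le8A/100<1/4$. For $u\ne0$, the gradient $\nabla_uL$ therefore differs from $u/(2|u|)-e^{i\theta}$ by at most $1/4$. Hence

$$1/4\le|\nabla_uL|\le7/4,$$

and $L$ is continuous and $2$-Lipschitz in $u$.

Since $L(t,\rho e^{i\theta(t,\rho)})=-\rho/2$, any proximal subgradient at $u=0$ has norm at least $1/2$. Every element of $\partial_uL(t,0)$ thus has norm at least $1/4$.

*Step 2: averaging.* Write $\langle\cdot\rangle_I$ for the mean over $I$. We claim that if $s(\rho)\in[k,k+1]$ and $I$ is a dyadic interval with $|I|\ge1/N_k$, then

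$$|\langle e^{-i\theta(\cdot,\rho)}\rangle_I|\le1/8.\tag{3.2}$$

Write $e^{-i\theta}=F_kF_{k+1}$, with one factor for each of the two relevant terms. On a period of $F_{k+1}$, the oscillation of $F_k$ is at most $2\pi AN_k/N_{k+1}<1/8$. Summing over these periods gives

$$|\langle F_kF_{k+1}\rangle_I-\langle F_k\rangle_I\langle F_{k+1}\rangle_I|\le1/8.$$

One of the two cutoff coefficients equals $1$, and the corresponding factor has mean zero over $I$. This proves (3.2).

*Step 3: proof of (2.2).* Let $\|u\|_{C^{0,\omega}}\le1$. Consider the maximal half-open dyadic intervals $I\subset[0,1)$ with

$$16\,\omega(|I|)\le\sup_I|u|.$$

They are disjoint and cover $\{t\in[0,1):u(t)\ne0\}$. Fix one of them. Let $\rho=\sup_I|u|$, attained at a point $t_I$ of its closure, and choose $k\ge0$ with $s(\rho)\in[k,k+1]$.

If $I\ne[0,1)$, maximality gives $16\,\omega(2|I|)>\rho\ge16\,\omega(2/N_k)$. So $|I|\ge1/N_k$ in all cases. Also $|u(t)-u(t_I)|\le\rho/16$ on $I$. By (3.2) and the Lipschitz bound,

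$$\langle L(\cdot,u(\cdot))\rangle_I\ge\frac\rho2-\frac\rho8-\frac{2\rho}{16}=\frac\rho4\ge\frac14\langle|u|\rangle_I .$$

Summation over the intervals yields (2.2).

Finally, (2.1) and (0.4) force $p\equiv0$, so $\lambda>0$ by (0.1). Then (2.1) requires $0\in\partial_uL(t,0)$, which Step 1 excludes. $\square$

**Proof of Proposition 2.6.** Let $F\subset[\frac13,\frac23]$ be closed, nowhere dense and of positive measure. Take $L=-u_2$ and

$$U(t)=\{0\}\cup\big((t-F)\times[0,1]\big)\subset\mathbb R^2.$$

This multifunction is compact valued and $1$-Lipschitz.

Let $u$ be a continuous control with $\|u\|_\infty<1/3$, and suppose that $\{u\ne0\}$ has a component $J$. On $J$, the continuous function $t-u_1(t)$ takes values in $F$, so it equals a constant $s$. Each endpoint $t'$ of $J$ satisfies $|t'-s|<1/3$ and therefore lies in $(0,1)$. Hence $u(t')=0$ and $t'=s$. The two endpoints would coincide, which is impossible. So $u\equiv0$, and the zero process is a $C^0$-local minimizer.

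For $t\in F$ we have $U(t)=(t-F)\times[0,1]$, whose normals at $0$ have nonpositive second component. Since (0.2) gives $\xi=(0,1)$, condition (0.3) fails on $F$. $\square$

## 4. Proof of the necessary conditions

It remains to prove Theorem 2.1(a), Theorem 2.3(b) and Proposition 2.4.

We may assume that $L\equiv0$. Indeed, add a state $x_0$ with $\dot x_0=L$ and $x_0(0)=0$, and add $x_0(1)$ to $g$. The hypotheses and local minimality are preserved. The new costate is the constant $-\lambda$, so the UI conditions for the enlarged problem give those for $(P)$.

We write $\bar e=(\bar x(0),\bar x(1))$ and $\bar g=g(\bar e)$.

Let $\sigma>0$, let $E\subset[0,1]$ be measurable, and let $(x,u)$ be a process with $\|x-\bar x\|_\infty\le\sigma$ and $\|u-\bar u\|_\infty\le\sigma$. We call $(p,\xi,\mu,\gamma,\lambda,\nu)$ a *$\sigma$-multiplier* for $(x,u,E)$ if the following hold, with $q$ defined as before and subdifferentials evaluated along $(x,u)$:

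- (i) $\lambda\ge0$, $\mu\ge0$ and $\lambda+|\nu|+\mu\{[0,1]\}=1$;
- (ii) $\nu\in N_C(e)$ for some $e\in C\cap(\bar e+\sigma B)$, and $(p(0),-q(1))\in\lambda\partial g(x(0),x(1))+\nu+\sigma B$;
- (iii) $(-\dot p,\xi)\in\operatorname{co}\partial_{x,u}[q\cdot f]$ a.e. on $E$, while $-\dot p\in\operatorname{co}\partial_x[q\cdot f]$ and $\xi=0$ a.e. off $E$;
- (iv) $\gamma(t)\in\partial_x^>h(t,x(t))$ $\mu$-a.e.

The first lemma is the usual convergence argument (compare [15], Ch. 9).

**Lemma 4.1.** *Let $(p_k,\xi_k,\mu_k,\gamma_k,\lambda_k,\nu_k)$ be $\sigma_k$-multipliers for $(x_k,u_k,E_k)$, where $\sigma_k\to0$ and $|E_k|\to1$. Then there are $(p,\xi,\mu,\gamma,\lambda)$ satisfying (0.1), (0.2), (0.4) and (0.5) such that, along a subsequence,*

- *$p_k\to p$ uniformly and $\mu_k\to\mu$ in the weak-star sense;*
- *$\xi_k\to\xi$ weakly in $L^1$, with $|\xi_k|$ bounded by a fixed multiple of $K$;*
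- *$q_k(t)\to q(t)$ whenever $\mu\{t\}=0$.*

*Proof.* The values $p_k(0)$ are bounded, and $|(\dot p_k,\xi_k)|\le K(|p_k|+K_h)$. By Gronwall's lemma, $p_k$ and $q_k$ are uniformly bounded. After extraction, $p_k\to p$ uniformly, $(\dot p_k,\xi_k)\to(\dot p,\xi)$ weakly in $L^1$, and $(\lambda_k,\nu_k)\to(\lambda,\nu)$. We may also assume $\sum_k(1-|E_k|)<\infty$, so that almost every $t$ lies in $E_k$ for all large $k$.

The images of $\mu_k$ under $t\mapsto(t,\gamma_k(t))$ have a weak-star convergent subsequence on $[0,1]\times K_hB$. By the closed graph property, the limit is supported on the graph of $t\mapsto\partial_x^>h(t,\bar x(t))$. Let $\mu$ be its first marginal, and let $\gamma(t)$ be the barycentre of its conditional measure at $t$. The values of $\partial_x^>h$ are convex, and are empty where $h<0$, so (0.5) holds. Moreover $q_k(t)\to q(t)$ for $t=1$ and whenever $\mu\{t\}=0$.

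Upper semicontinuity of the Clarke subdifferential and F2 now give (0.2). Passing to the limit in (ii) gives

$$(p(0),-q(1))\in\lambda\partial g(\bar e)+\nu,\qquad\nu\in N_C(\bar e),$$

which is (0.4). If $\lambda$, $\mu$ and $p$ all vanished, so would $\nu$. This contradicts the limit of (i), and (0.1) follows. $\square$

The second lemma supplies paths in an arbitrary closed set.

**Lemma 4.2.** *Let $a\in U$. For every $v\in\mathbb R^m$ there is a $2|v|$-Lipschitz path $\pi:[0,1]\to U$ with $\pi(0)=a$ and*

$$|\pi(1)-a-v|\le d_U^\circ(a;v)+o(|v|)\quad\text{as }v\to0.$$

*Proof.* Put

$$m(v)=\sup\{\zeta\cdot v:\zeta\in\operatorname{co}\partial d_U(b),\ |b-a|\le3|v|\}.$$

Upper semicontinuity gives $m(v)\le d_U^\circ(a;v)+o(|v|)$.

Fix an integer $k\ge1$. Let $b_0=a$, and for $j<k$ let $b_{j+1}$ be a point of $U$ nearest to $b_j+v/k$. Then $|b_{j+1}-b_j|\le2|v|/k$, so the segments $[b_j,b_j+v/k]$ lie in $a+3|v|B$. By the mean value theorem,

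$$|b_{j+1}-b_j-v/k|=d_U(b_j+v/k)-d_U(b_j)\le m(v)/k.$$

Hence $|b_k-a-v|\le m(v)$. The polygons through the points $b_j$ at times $j/k$ are $2|v|$-Lipschitz and stay within $2|v|/k$ of $U$. Any uniform cluster point of them is the required path. $\square$

Next we introduce a penalty function. By Gronwall's lemma there is $\delta_1\in(0,\delta)$ with the following property. If $|y-\bar x(0)|\le\delta_1$ and $\|u-\bar u\|_\infty\le\delta_1$, then the solution of $\dot x=f(t,x,u)$, $x(0)=y$, exists and stays within $\frac12\min\{\delta,\bar\delta\}$ of $\bar x$, and its endpoints lie in the region where $g$ is Lipschitz. Here $u$ need not take values in $U$. For such $(y,u)$ and $\varepsilon>0$, put

$$\Phi(y,u)=\max\Big\{g(x(0),x(1))-\bar g+\varepsilon,\ d_C(x(0),x(1)),\ \max_th(t,x(t))\Big\}.$$

Then $\Phi(\bar x(0),\bar u)=\varepsilon$. For some constant $\Lambda$ independent of $\varepsilon$,

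$$|\Phi(y,u)-\Phi(y',u')|\le\Lambda|y-y'|+\Lambda\int_0^1K|u-u'|\,dt.\tag{4.1}$$

The following proposition is the core of the proof.

**Proposition 4.3.** *Assume H1–H4, and fix $\bar\delta,K_0>0$. There are $\kappa_0,c_1>0$ for which the following holds.*

*Let $0<\kappa\le\kappa_0$ and $\eta>0$, and let $\omega$ be a modulus. Let $I_i=[t_i,t_i+\tau]$, $i=1,\dots,N$, be nonoverlapping subintervals of $[0,1]$ with*

$$[\bar u]_{\omega,I_i}\le\eta,\qquad\eta\,\omega(\tau)\le\kappa^4,\qquad\sum_i\int_{I_i}K\le K_0N\tau.\tag{4.2}$$

*Let $\mathcal V$ be the set of continuous functions $w$ that vanish outside $\bigcup_i(t_i,t_i+\tau)$ and satisfy $[w]_{\omega,I_i}\le3\eta\kappa^{-3}$ for all $i$. Suppose that $(\bar x,\bar u)$ minimizes the cost over admissible processes with $\|x-\bar x\|_\infty\le\bar\delta$ and $u-\bar u\in\mathcal V$.*

*Then there are*

- *a set $G$ of at least $(1-c_1\kappa)N$ indices, and intervals $J_i\subset I_i$ with $|J_i|\ge(1-3\kappa)\tau$ for $i\in G$;*
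- *a process $(x^\ast,u^\ast)$ whose control equals a constant $a_i\in U$ on each $J_i$;*
- *a $c_1\kappa$-multiplier for $(x^\ast,u^\ast,\bigcup_{i\in G}J_i)$,*

*such that*

$$\int_{J_i}\xi\,dt\in\Big(\Lambda\int_{J_i}K\Big)\operatorname{co}\partial d_U(a_i)+5\kappa|J_i|B\qquad(i\in G).\tag{4.3}$$

*Proof.* Put $c_0=1+\Lambda K_0$. Choose $\kappa_0\le1/6$ with $3\kappa_0<\delta_1$ and $c_0\kappa_0^3<\delta_1$. By (4.2), every $w\in\mathcal V$ has $\|w\|_\infty\le3\kappa$. Set

$$M=\eta\kappa^{-3}\omega(\tau)/\tau,\qquad\varepsilon=\eta\,\omega(\tau)N\tau\le\kappa^4 .$$

**Step 1: stopping the control.** Let $u^0=\bar u$ outside the intervals $I_i$. On $I_i$, put

$$u^0(t)=\bar u\big(t_i+\kappa^{-1}\max\{0,\ t-t_i-(1-\kappa)\tau\}\big).$$

Thus $u^0$ rests at $\bar u(t_i)$ on $R_i=[t_i,t_i+(1-\kappa)\tau]$ and rejoins $\bar u$ at the end of $I_i$. It takes values in $U$, because $\bar u$ is continuous on $I_i$ and $U$ is closed. Since $\omega(s/\kappa)\le\omega(s)/\kappa$, we have

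$$[u^0]_{\omega,I_i}\le\eta/\kappa,\qquad|u^0-\bar u|\le\eta\,\omega(\tau)\ \text{ on }I_i .$$

Let $\mathcal A$ be the set of triples $(y,w,\ell)$ such that

- $|y-\bar x(0)|\le\delta_1$ and $\ell\in[0,(1-\kappa)\tau/2]^N$;
- $w:[0,1]\to\mathbb R^m$ is $M$-Lipschitz and vanishes outside $\bigcup_i(t_i,t_i+(1-\kappa)\tau)$;
- $\bar u(t_i)+w(t)\in U$ for all $t\in R_i$;
- $w$ is constant on $J_i(\ell)=[t_i+\ell_i,\ t_i+(1-\kappa)\tau-\ell_i]$ for every $i$.

With the uniform topology on $w$, the set $\mathcal A$ is compact by the Arzelà–Ascoli theorem.

For $s\le\tau$ we have $Ms\le\eta\kappa^{-3}\omega(s)$. Every triple in $\mathcal A$ therefore satisfies

$$[u^0+w-\bar u]_{\omega,I_i}\le\eta\kappa^{-1}+\eta\kappa^{-3}+\eta\le3\eta\kappa^{-3},$$

so $u^0+w-\bar u\in\mathcal V$. It follows that

$$\Phi(y,u^0+w)>0\quad\text{on }\mathcal A.\tag{4.4}$$

Otherwise the corresponding process would be admissible, with cost at most $\bar g-\varepsilon$.

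**Step 2: a penalized problem.** Let $(y^\ast,w^\ast,\ell^\ast)$ minimize

$$\Phi(y,u^0+w)+\kappa|y-\bar x(0)|+\kappa M\tau\sum_i\ell_i\tag{4.5}$$

over $\mathcal A$. By (4.1) and (4.2), the value at $(\bar x(0),0,0)$ is at most $c_0\varepsilon$. In view of (4.4), this gives

$$|y^\ast-\bar x(0)|\le c_0\kappa^3,\qquad\sum_i\ell_i^\ast\le c_0\kappa^2N\tau .$$

Hence $G=\{i:\ell_i^\ast\le\kappa\tau\}$ has at least $(1-c_0\kappa)N$ elements. For $i\in G$, the interval $J_i=J_i(\ell^\ast)$ has length at least $(1-3\kappa)\tau\ge\tau/2$.

Put $u^\ast=u^0+w^\ast$, and let $a_i$ be its value on $J_i$. Let $x^\ast$ be the corresponding trajectory from $y^\ast$. Both $\|u^\ast-\bar u\|_\infty$ and $\|x^\ast-\bar x\|_\infty$ are bounded by a fixed multiple of $\kappa$.

**Step 3: removal of the control constraint.** For small $v=(v_i)_{i\in G}$, with $v_i\in\mathbb R^m$, put

$$u^v=u^\ast+\sum_{i\in G}v_i\mathbf 1_{J_i}.$$

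This function need not be a control. We compare it with a control $\tilde u$ obtained by modifying $u^\ast$ on the intervals $J_i$.

Let $\pi_i$ be the path of Lemma 4.2 for $a_i$ and $v_i$, and put $s_i=2|v_i|/M$. On $J_i$, the control $\tilde u$ traverses $\pi_i$ during the first $s_i$ units of time. It then rests at $\pi_i(1)$, and retraces $\pi_i$ during the last $s_i$ units. Its speed on $J_i$ is at most $M$. Thus, for small $v$ and $|y-\bar x(0)|\le\delta_1$,

$$(y,\ \tilde u-u^0,\ \ell^\ast+s)\in\mathcal A,$$

where $s_i=0$ for $i\notin G$.

During the transits, $|\tilde u-u^v|\le3|v_i|$, and the integral of $K$ over the transit times tends to $0$ with $v$. On the rest of $J_i$, the difference is estimated by Lemma 4.2. Put $k_i=\Lambda\int_{J_i}K$. Since $d_U^\circ(a_i;\cdot)\ge0$, (4.1) gives

$$\Phi(y,\tilde u)\le\Phi(y,u^v)+\sum_{i\in G}k_i\,d_U^\circ(a_i;v_i)+o(|v|),$$

uniformly in $y$. The last term of (4.5) increases by

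$$2\kappa\tau\sum_{i\in G}|v_i|\le4\kappa\sum_{i\in G}|J_i||v_i|.$$

For small $v$, the term $o(|v|)$ is at most $\kappa\sum_{i\in G}|J_i||v_i|$. We conclude that $(y^\ast,0)$ is an unconstrained local minimizer of

$$\Phi(y,u^v)+\kappa|y-\bar x(0)|+\psi(v),$$

where

$$\psi(v)=\sum_{i\in G}\big(k_i\,d_U^\circ(a_i;v_i)+5\kappa|J_i||v_i|\big).$$

**Step 4: multipliers.** Let $z^\ast=\Phi(y^\ast,u^\ast)$, which is positive by (4.4). By Step 3, the arc $(x^\ast,0,z^\ast)$ is a local minimizer for the control-free problem

$$
(R)\quad\left\{\begin{array}{l}
\text{Minimize }\max\{g(x(0),x(1))-\bar g+\varepsilon,\ d_C(x(0),x(1)),\ z(1)\}\\
\qquad\qquad+\ \kappa|x(0)-\bar x(0)|+\psi(v(0))\\
\text{subject to}\\
\quad\dot x=f(t,x,u^v(t)),\quad\dot v=0,\quad\dot z=0\quad\text{a.e.}\\
\quad h(t,x(t))-z(t)\le0\quad\text{for all }t.
\end{array}\right.
$$

Apply Proposition 1.1, and denote the costate by $(p,(p^i)_{i\in G},p^z)$. The subgradient of the state constraint has the form $(\gamma,0,-1)$. Because $z^\ast>0$, nearby points with $h-z>0$ have $h>0$. This gives (iv).

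The endpoints are free and $p^z$ is constant, so $p^z\equiv0$. The $z(1)$-component of the transversality condition therefore concerns the number $\mu\{[0,1]\}$. If the cost multiplier were zero, then $\mu$ and the initial value of the whole costate would vanish. Gronwall's lemma would then make all multipliers zero. So we may take the cost multiplier equal to $1$.

The sum and max rules provide $\alpha_1,\alpha_2,\alpha_3\ge0$ with sum $1$ such that $\mu\{[0,1]\}=\alpha_3$ and

$$(p(0),-q(1))\in\alpha_1\partial g(x^\ast(0),x^\ast(1))+\nu+\kappa B,\qquad\nu\in\alpha_2\,\partial d_C(x^\ast(0),x^\ast(1)).$$

Moreover $\alpha_2=0$ unless $d_C(x^\ast(0),x^\ast(1))=z^\ast>0$. By F1, $|\nu|=\alpha_2$ and $\nu\in N_C(e)$ for a point $e\in C$ nearest to $(x^\ast(0),x^\ast(1))$. This point satisfies $|e-\bar e|\le2|(x^\ast(0),x^\ast(1))-\bar e|$. So (i) and (ii) hold with $\lambda=\alpha_1$ and $\sigma=c_1\kappa$, for a fixed $c_1\ge c_0$.

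On $J_i$, the dynamics depend on $v$ only through $a_i+v_i$. Off these intervals they do not depend on $v$. Put $\xi=-\dot p^i$ on $J_i$ and $\xi=0$ elsewhere. The adjoint inclusion then gives (iii), and shows that $\dot p^i=0$ off $J_i$.

Finally, transversality gives $p^i(1)=0$ and

$$p^i(0)\in k_i\operatorname{co}\partial d_U(a_i)+5\kappa|J_i|B.$$

Since $p^i(0)=\int_{J_i}\xi$, this is (4.3). $\square$

**Proof of Theorem 2.1(a).** Let $\kappa>0$ be small, and put $\eta=\kappa^4$. The relatively open set $\{D_\omega\bar u<\eta\}$ has full measure. It therefore contains a compact set $F$ with $|F|\ge1-\kappa$.

Take a uniform partition of $[0,1]$ with mesh $\tau\le\kappa$, and let $I_1,\dots,I_N$ be those of its intervals that meet $F$. By compactness, if $\tau$ is small enough then $[\bar u]_{\omega,I_i}\le\eta$ for all $i$, and $\omega(\tau)\le1$. Since $N\tau\ge1-\kappa\ge1/2$, condition (4.2) holds with $K_0=2\|K\|_{L^1}+1$.

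A function $w\in\mathcal V$ has seminorm at most $3\kappa$ on each $I_i$. It vanishes at the endpoints of these intervals and outside them. Hence $[w]_{\omega,[0,1]}\le6\kappa$ and $\|w\|_{C^{0,\omega}}\le9\kappa$. Proposition 4.3 thus applies for all small $\kappa$.

Take a sequence $\kappa_k\to0$, and let $u_k$ and $E_k=\bigcup_{i\in G}J_i$ be the resulting controls and sets. Then

$$|E_k|\ge(1-3\kappa_k)(1-c_1\kappa_k)(1-\kappa_k)\to1.$$

Lemma 4.1 yields all the UI conditions except (0.3).

To obtain (0.3), use (4.3) to write

$$\int_{J_i}\xi_k\,dt=\int_{J_i}\big(\Lambda K(t)\,n_i+5\kappa_kb_i\big)\,dt,\qquad n_i\in\operatorname{co}\partial d_U(a_i),\quad b_i\in B.$$

Let $\zeta_k$ equal the integrand on the right on each $J_i$, and $0$ off $E_k$. The difference $\xi_k-\zeta_k$ is dominated by a fixed integrable function. It vanishes off $E_k$ and has integral zero on each $J_i$, where $|J_i|\le\kappa_k$. Its primitives therefore tend to $0$ uniformly, and so $\zeta_k\to\xi$ weakly in $L^1$.

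On $J_i$ we have $a_i=u_k(t)$, and $u_k\to\bar u$ in $L^\infty$. Upper semicontinuity, F2 and F1 now give

$$\xi(t)\in\Lambda K(t)\operatorname{co}\partial d_U(\bar u(t))\subset\operatorname{co}N_U(\bar u(t))\quad\text{a.e.}$$

This is (0.3). $\square$

**Proof of Theorem 2.3(b).** A $BV$-local minimizer is a $W^{1,1}$-local minimizer, so we may take $X=W^{1,r}$ with $r<\infty$. Under S we may take $K$ constant.

Let $\omega(s)=s$, and let $\eta\ge1$ be a Lipschitz constant for $\bar u$. Given a small $\kappa$, choose positive integers $Q$ and $N$ with

$$3\eta\kappa^{-3}Q^{-1/r}\le\kappa,\qquad N\ge\eta\kappa^{-4}.$$

Put $\tau=1/(QN)$ and $t_i=(i-1)/N$. Then (4.2) holds with $K_0=K+1$. The intervals $I_i$ have total length $1/Q$, so every $w\in\mathcal V$ satisfies $\|\dot w\|_{L^r}\le\kappa$ and $\|w\|_\infty\le3\kappa$. Hence Proposition 4.3 applies along a sequence $\kappa_k\to0$.

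By S, we have $\xi_k=f_u(t,x_k,u_k)^Tq_k$ on the intervals $J_i$. Redefining $\xi_k$ by this formula on all of $[0,1]$, we obtain $c_1\kappa_k$-multipliers with $E_k=[0,1]$. Lemma 4.1 again gives everything except (0.3), with $\xi=f_u(t,\bar x,\bar u)^Tq$.

Fix $t\in(0,1)$ with $\mu\{t\}=0$. The intervals $I_i$ are equally spaced, and the proportion of indices outside $G$ tends to $0$. We can therefore choose, for each large $k$, one of the intervals $J_i$, say $J^k$, so that $J^k$ shrinks to the point $t$.

We have $p_k\to p$ uniformly, $q_k(t)\to q(t)$, and

$$\lim_{\rho\downarrow0}\ \limsup_k\ \mu_k\{[t-\rho,t+\rho]\}=0.$$

It follows that $\sup_{s\in J^k}|q_k(s)-q(t)|\to0$. By S, the mean of $\xi_k$ over $J^k$ then tends to $\xi(t)$. Also, the value of $u_k$ on $J^k$ tends to $\bar u(t)$.

Divide (4.3) by $|J^k|$ and pass to the limit. This gives $\xi(t)\in\Lambda K\operatorname{co}\partial d_U(\bar u(t))$, and (0.3) follows from F1. $\square$

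**Proof of Proposition 2.4.** Let $\mathcal D$ be the set of smooth functions $\varphi$ with $\bar u(t)+\varphi(t)\in U$ for all $t$. Choose a sequence $(\varphi_j)$ in $\mathcal D$ that is dense in the uniform norm.

Fix $k$. For small $\rho\in\mathbb R^k_+$, the function $\bar u+\sum_{j\le k}\rho_j\varphi_j$ is a control, by convexity, and its variation is small in $X$. Treat $\rho$ as an additional constant state with $\rho(0)\in\mathbb R^k_+$, and apply Proposition 1.1.

The chain rule and a measurable selection give multipliers that satisfy (ii)–(iv) along $(\bar x,\bar u)$, with $E=[0,1]$ and zero tolerance. The costate of $\rho_j$ has derivative $-\xi_k\cdot\varphi_j$, vanishes at $t=1$, and is nonpositive at $t=0$. Thus

$$\int_0^1\xi_k\cdot\varphi_j\,dt\le0\qquad(j\le k).$$

If $\lambda_k$, $\nu_k$ and $\mu_k$ all vanished, so would the whole costate. We can therefore normalize the multipliers to obtain (i). Lemma 4.1 gives all the UI conditions except (0.3), together with

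$$\int_0^1\xi\cdot\varphi\,dt\le0\quad\text{for every }\varphi\text{ in the uniform closure of }\mathcal D.$$

Let $b\in U$, let $\chi:[0,1]\to[0,1]$ be continuous, and let $b_0$ lie in the relative interior of $U$. For $0<\epsilon<1$, put

$$\varphi_\epsilon=(1-\epsilon)\chi\,(b-\bar u)+\epsilon(b_0-\bar u).$$

Then $\bar u+\varphi_\epsilon$ stays in $U$, at a positive distance from its relative boundary. Every sufficiently close smooth approximation of $\varphi_\epsilon$ with values parallel to the affine hull of $U$ thus belongs to $\mathcal D$. Letting $\epsilon\to0$, we find

$$\int_0^1\chi\;\xi\cdot(b-\bar u)\,dt\le0.$$

Since $\chi$ is arbitrary, $\xi(t)\cdot(b-\bar u(t))\le0$ a.e. Letting $b$ run through a countable dense subset of $U$ gives (0.3). $\square$
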